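\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}\newcommand{\bg}{\mathbf g}\newcommand{\bc}{\mathbf c}
\newcommand{\ba}{\mathbf a}\newcommand{\be}{\mathbf e}\newcommand{\bu}{\mathbf u}
\newcommand{\bS}{\mathbf S}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\tF}{\widetilde F}

\title{Accelerated Universal Federated Optimization\\ Across Convex and Nonconvex Regimes}
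\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdaFed method of Wang, Dadras and Yurtsever adapts to smooth nonconvex, smooth convex and Lipschitz convex federated problems. Its guarantees are unaccelerated, contain logarithmic factors and need sub-Gaussian noise.
We give a method, AdaSlide, whose single output improves all three guarantees. It knows neither the problem class nor the smoothness, the noise level or the distance to a solution.
With $m$ clients, $K$ local queries and $T$ rounds, it attains $O(1/T+\sigma/\sqrt{mKT})$ on smooth nonconvex problems. On convex problems of any H\"older order $\alpha\in[0,1]$, it attains the smaller of $O(T^{-(1+3\alpha)/2}+\sigma/\sqrt{mKT})$ and $O(T^{-(1+\alpha)}+(KT)^{-(1+3\alpha)/2}+\sigma/\sqrt{KT})$.
A noise moment of any prescribed order $p>2$ suffices, and for $p=2$ no algorithm has these guarantees.
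\end{abstract}

\section{Introduction}
In federated learning (FL), $m$ clients cooperate through a server to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}F(x):=\frac1m\sum_{i=1}^mF_i(x).
\end{equation}
In each of $T$ rounds, client $i$ receives a message, makes at most $K$ stochastic (sub)gradient queries to $F_i$, and replies. The client objectives can be unrelated, and function values are not available.

Most methods for \eqref{eq:prob} are tuned to one problem class. Wang, Dadras and Yurtsever \cite[Theorem~4.4]{adafed} proved that one AdaGrad-type rule, AdaFed, covers three classes, with the rates in Table~\ref{tab}. They asked whether the logarithms can be removed, whether acceleration is compatible with universality, and whether adaptation to H\"older smoothness survives noise. Their bounds also use local steps only to reduce variance: with exact gradients, the rates do not depend on $K$. This leads to the following question.

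\emph{Can one untuned FL method return a single point that is nearly stationary whenever the problem is smooth, and that benefits from both acceleration and local computation whenever the problem is convex?}

\subsection{Our contributions}
\begin{itemize}
\item \textbf{Algorithm.} AdaSlide works on all of $\R^d$ with stochastic gradients only. Its inputs are a starting point, the budget and a moment order $p>2$. It needs no bound on heterogeneity.
\item \textbf{Universal convergence.} One output attains all rates in the last column of Table~\ref{tab}, with no logarithm of $m$, $K$ or $T$. For example, with exact gradients the Lipschitz rate improves from $\log T/\sqrt T$ to $1/T+1/\sqrt{KT}$. Once $T$ exceeds a polynomial threshold, the convex bound has the tuned dependence on the smoothness $L\ge1$, the distance $D\ge1$ and $\sigma$, up to a factor $\log^4(2D)$.
\item \textbf{Lower bounds.} The condition $p>2$ is sharp. Under bounded variance, no algorithm with the noiseless nonconvex rate converges uniformly on smooth convex problems. Also, the term $T^{-(1+\alpha)}$ is optimal among zero-respecting algorithms for every $K$.
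\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Rates for fixed problem constants. The criterion is $\E\|\nabla F\|^2$ in the first row and $\E[F-F^\star]$ in the others.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lll@{}}
\toprule
Problem class & AdaFed \cite{adafed}, sub-Gaussian noise & AdaSlide, $p>2$ moments\\
\midrule
Smooth nonconvex & $\widetilde O\big(\frac1T+\frac{\sigma}{\sqrt{mKT}}\big)$ & $O\big(\frac1T+\frac{\sigma}{\sqrt{mKT}}\big)$\\
Smooth convex & $\widetilde O\big(\frac1T+\frac{\sigma}{\sqrt{mKT}}\big)$ & $O\big(\frac1{T^2}+\frac{\sigma}{\sqrt{mKT}}\big)$\\
Lipschitz convex & $\widetilde O\big(\frac1{\sqrt T}+\frac{\sigma}{\sqrt{mKT}}\big)$ & $O\big(\min\big\{\frac1{\sqrt T}+\frac{\sigma}{\sqrt{mKT}},\ \frac1T+\frac{1+\sigma}{\sqrt{KT}}\big\}\big)$\\
H\"older convex & $\widetilde O(T^{-(1+\alpha)/2})$, only for $\sigma=0$ & $O(\min\{\mathcal E_{\rm pool},\mathcal E_{\rm loc}\})$, see \eqref{eq:rates}\\
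\bottomrule
\end{tabular}
\end{table}

Running one method per class would not answer the question, because there is no evident way to choose among the outputs. A near-minimizer of a nonsmooth function can have a large subgradient, and a nearly stationary point of a convex function can have a large gap. Moreover, any comparison must be made at an unknown noise level.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:alg} defines the method, and Section~\ref{sec:conv} states the guarantees. Complete proofs are in Appendices~\ref{app:prelim}--\ref{app:cvx}.

\section{Related Work}\label{sec:related}
\noindent\textbf{Universal adaptive optimization.}
Nesterov \cite{nesterov} introduced accelerated methods that adapt to the H\"older order. Stochastic versions \cite{rodomanov,zhao25} attain $O(T^{-(1+3\alpha)/2}+\sigma/\sqrt T)$ on a domain of known diameter. On unbounded domains, U-DoG \cite{udog} treats smooth convex objectives, with a supplied noise bound and logarithmic losses. Ji and Lan \cite{jilan} treat that class with adaptively sized minibatches. The grid search of \cite{grasp} covers H\"older objectives when given a lower bound on the optimal value.

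Ghadimi, Lan and Zhang \cite{glz} unify the convex and nonconvex cases with exact oracles. The accelerated stochastic method of Wang and Yurtsever \cite{wy} needs a known bound on its iterates, and their Remark~4 leaves open a simultaneous nonconvex guarantee. Jiang et al.\ \cite{jiang} obtain log-free bounds on $\E\|\nabla F\|$ for noisy and exact oracles with one output, without a bound on the convex gap. To our knowledge, the combination in Theorem~\ref{thm:main} is new even for $m=K=1$.

Limits on adapting to unknown distance and noise appear in \cite{attia,carmon,dorn,khaled}. Proposition~\ref{prop:var} uses the rare-event construction from that literature to expose a conflict between two problem classes.

\medskip\noindent\textbf{Federated optimization and sliding.}
For heterogeneous smooth convex problems, tuned accelerated minibatch SGD is optimal among zero-respecting methods \cite{woodworth}; we match its rate. For Lipschitz problems, tuned communication sliding \cite{llz} needs $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ local queries, which is the case $\alpha=0$ of $\mathcal E_{\rm loc}$. Wu et al.\ \cite{wu} give a parameter-free sliding method for the sum of a H\"older and a smooth convex function.

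Our convex routine builds on accelerated stochastic approximation \cite{lan}, sliding \cite{llz,lo} and SCAFFOLD's control variates \cite{scaffold}. It measures curvature by gradient differences, as in \cite{rodomanov}. Restarts and doubling are classical, and selection among radii by confidence widths appears in \cite{lawrence}. Our additions are the rollback analysis, the gradient-only comparison of candidates, and a descent phase that preserves the convex guarantee.

\section{Algorithm Design}\label{sec:alg}
\noindent\textbf{Notation.}
We place the starting point at the origin and write $\Pi_r$ for projection onto $\{\|x\|\le r\}$. For nonsmooth convex $F_i$, $\nabla F_i$ is a fixed measurable subgradient selection, and $\nabla F:=\frac1m\sum_i\nabla F_i$. A \emph{pooled gradient} at $x$ is the average of all $mK$ replies in a round in which every query is made at $x$.

Bold letters denote tuples $\bx=(x_1,\dots,x_m)$, with $\ip\bx\by:=\frac1m\sum_i\ip{x_i}{y_i}$ and the induced norm. We identify $x\in\R^d$ with $(x,\dots,x)$, so $P\bx:=\frac1m\sum_ix_i$ is an orthogonal projection. To query at $\bx$ means that each client $i$ makes one query at $x_i$. For $p\in(2,4]$, set
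\[
\delta:=\tfrac12-\tfrac1p,\qquad k_p:=1+\lceil1/\delta\rceil.
\]

\noindent\textbf{Algorithm overview.}
Algorithm~\ref{alg:main} has two phases. The first produces convex candidates at radii $2,4,8,\dots$ and merges them into an incumbent $y$. The second searches for a stationary point, starting from $y$.

\begin{algorithm}[ht]
\caption{AdaSlide}\label{alg:main}
\begin{algorithmic}
\REQUIRE rounds $T$; moment order $p\in(2,4]$.
\STATE Set $n:=\lfloor T/(56+k_p)\rfloor$ and $y:=0$. If $n<32$, return $0$.
\FOR{$j=1,\dots,J:=\lfloor\frac\delta2\log_2n\rfloor$}
\STATE Let $n_j$ be the largest power of two not exceeding $n/j^2$.
\FOR{mode $\in\{\text{local},\text{pooled}\}$}
\STATE Compute $w:=\textsc{Slide}(2^j,n_j)$ in this mode. Replace $y$ by the point returned by $\textsc{Scan}(y,w,n_j,j)$.
\ENDFOR
\ENDFOR
\STATE Let $\hat g$ average $n$ pooled gradients at $y$, and set $\nu:=\hat g/\|\hat g\|$ (with $\nu:=0$ if $\hat g=0$).
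\STATE Let $\rho$ be the value returned by $\textsc{Scan}(y,y-\nu,n,1)$. Leave $y$ unchanged.
\STATE For $i=1,\dots,k_p$ in turn, compute $u_i:=\textsc{Descend}(y,\rho,n)$.
\STATE \textbf{Output:} the point $\hat x\in\{u_1,\dots,u_{k_p}\}$ closest to $y$.
\end{algorithmic}
\end{algorithm}

$\textsc{Slide}(R,n)$ starts from $x=0$, applies $x\leftarrow\textsc{Stage}(x,R,n')$ for $n'=1,2,4,\dots,n$, and returns $x$. In local mode, Algorithm~\ref{alg:stage} runs as written. In pooled mode, it runs with $m=K=1$ on the objective $F$, and each query is a pooled gradient.

\begin{algorithm}[ht]
\caption{$\textsc{Stage}(x^0,R,n)$}\label{alg:stage}
\begin{algorithmic}
\STATE Let $\bar\bg$ average $K$ queries at $x^0$. Set $\bc:=(I-P)\bar\bg$, $N:=nK$ and $H:=(nR)^{-2}$.
\STATE Initialize the state $(A,\bx,\bz,v,\bS,\Gamma):=(\frac1{32},x^0,0,0,0,0)$.
\WHILE{fewer than $n$ blocks have been accepted}
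\STATE If $HR^2>n$, return $x^0$.
\STATE Save the state. Set $\ba:=v-\bS$ and $\mathcal Z:=\{\bu:\|u_i\|\le R+\|S_i\|\text{ for all }i\}$.
\FOR{$K$ local steps, which form one block}
\STATE Query $\bg$ at $\bw:=(A\bx+\bz/N)/(A+1/N)$.
\STATE $\bz^+:=\arg\min_{\bu\in\mathcal Z}\big\{\frac1N\ip{\bg-\bc}\bu+\frac{9H}{2K}\|\bu-\ba\|^2+\frac H2\|\bu-\bz\|^2\big\}$.
\STATE Set $\bx\leftarrow(A\bx+\bz^+/N)/(A+1/N)$ and query $\bg'$ at $\bx$.
\STATE $\Gamma\leftarrow\Gamma+\frac1N\ip{\bg'-\bg}{\bz^+-\bz}-\frac H2\|\bz^+-\bz\|^2$; \ $\bz\leftarrow\bz^+$; \ $A\leftarrow A+1/N$.
\ENDFOR
\STATE Let $\tilde\bz$ average the $K$ points $\bz^+$. Set $\bS\leftarrow\bS+(I-P)\tilde\bz$ and $v\leftarrow\Pi_R(P\tilde\bz)$.
\STATE Accept the block if $\|\bS\|\le R$ and $\Gamma\le HR^2$. Otherwise restore the saved state and double $H$.
\ENDWHILE
\STATE Return $P\bx$.
\end{algorithmic}
\end{algorithm}

$\textsc{Scan}(w,w',n,\theta)$ sets $h:=(w'-w)/n$ and draws two pooled gradients $g_j,g_j'$ at $w+jh$ for $j=1,\dots,n$. It computes
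\[
\hat\phi_k:=\sum_{j\le k}\ip{g_j}h,\qquad \hat k\in\arg\min_{0\le k\le n}\hat\phi_k,\qquad \rho:=-\hat\phi_{\hat k}\ge0,\qquad \widehat V:=\sum_{j\le n}\ip{g_j-g_j'}h^2.
\]
It returns the value $\rho$ and a point $w^+$. This point is $w+\hat kh$ if $\rho>3\theta\widehat V^{1/2}$, and $w$ otherwise.

\begin{algorithm}[ht]
\caption{$\textsc{Descend}(y,\rho,n)$}\label{alg:descend}
\begin{algorithmic}
\STATE Set $x_1:=y$, $q:=1$ and $b:=0$.
\FOR{$t=1,\dots,n$}
\STATE If $q>n\min\{\rho,n\}$, \emph{stop} and return $y$.
\STATE Let $g_t$ be a pooled gradient at $x_t$ plus $n^{-1/2}\Pi_1(x_t-y)$. Set $b\leftarrow b+\|g_t\|^2$.
\STATE If $b\le q^2$, \emph{accept} $t$ and set $x_{t+1}:=x_t-g_t/q$. Otherwise \emph{reset}: $x_{t+1}:=y$, $q\leftarrow2q$, $b\leftarrow0$.
\ENDFOR
\STATE Return $x_t$ for a uniformly random accepted $t$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Communication.}
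The update of $\bz^+$ is one projection onto a ball at each client, so a block takes two rounds. The updated $\bS$ equals $(I-P)(\tilde\bz-\ba)$. Both tests can therefore be evaluated from averages of messages of size $O(d)$. A stage rejects at most $1+3\log_2n\le2n$ blocks, so it takes at most $7n$ rounds, and $\textsc{Slide}(R,n)$ takes at most $14n$. Algorithm~\ref{alg:main} thus uses at most $\sum_j32n_j+3n+k_pn\le T$ rounds on every input.

\medskip\noindent\textbf{Motivation for the tests.}
In \textsc{Stage}, $\bS$ measures the disagreement between clients, and $\Gamma$ measures curvature and noise that the current step size does not cover. Large values of either show that $H$ is too small. In \textsc{Descend}, $\rho$ limits how much objective value the search may risk. For convex $F$, it is at most the gap at $y$, up to noise, so little can be lost. For smooth $F$, a small $\rho$ shows that $y$ is already nearly stationary.

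\section{Convergence Analysis}\label{sec:conv}
\begin{assumption}\label{ass:lb}
We have $F^\star:=\inf F>-\infty$. In the convex case, $F$ has a minimizer $x^\star$.
\end{assumption}
\begin{assumption}\label{ass:noise}
Order the queries by round, then local step, then client. Given everything before a query to $F_i$ at $x$, its error $\xi:=g-\nabla F_i(x)$ has conditional mean zero, and $\|\xi\|^p$ has conditional mean at most $\sigma^p$.
\end{assumption}
The conditionally independent sub-Gaussian noise of \cite{adafed} satisfies Assumption~\ref{ass:noise} with $p=4$ and $2\sigma$ in place of $\sigma$, since $e^t\ge1+t^2/2$ for $t\ge0$. That paper shows that bounded variance is not enough for AdaFed. In fact, it is not enough for any algorithm.

\begin{proposition}[Bounded variance is insufficient for every algorithm]\label{prop:var}
Let $\mathcal C$ be the class of problems on $\R$ in which every $F_i$ equals one convex, $1$-smooth, $1$-Lipschitz function $F$ with $F(0)-F^\star\le1$. Let $C_0>0$ and $T\ge16C_0$. Suppose that a possibly randomized $T$-round algorithm satisfies $\E|F'(\hat x)|^2\le C_0/T$ on $\mathcal C$ when gradients are exact. Then there are a problem in $\mathcal C$ with $x^\star=0$ and an unbiased oracle of variance at most $1$ for which
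\[
\E[F(\hat x)-F^\star]\ge\tfrac14e^{-16C_0mK}.
\]
\end{proposition}
The lower bound does not decrease with $T$. Its proof is in Appendix~\ref{app:lower}.

\subsection{Main results}
A convex function is \emph{$(L,\alpha)$-H\"older smooth} if its subgradients at any $x$ and $x'$ differ by at most $L\|x-x'\|^\alpha$, where $0^0:=1$. Thus $\alpha=1$ is $L$-smoothness, and $G$-Lipschitz functions have $\alpha=0$ and $L=2G$. We write $C$ for absolute constants and $C_p$ for constants depending only on $p$; their values may change between occurrences. Set $s:=3\sigma/\sqrt{mK}$ and
\begin{equation}\label{eq:rates}
\mathcal E_{\rm pool}:=\frac{LD^{1+\alpha}}{T^{(1+3\alpha)/2}}+\frac{\sigma D}{\sqrt{mKT}},\qquad
\mathcal E_{\rm loc}:=\frac{LD^{1+\alpha}}{T^{1+\alpha}}+\frac{LD^{1+\alpha}}{(KT)^{(1+3\alpha)/2}}+\frac{\sigma D}{\sqrt{KT}}.
\end{equation}

\begin{theorem}[Universal convergence of Algorithm~\ref{alg:main}]\label{thm:main}
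Let Assumptions~\ref{ass:lb} and~\ref{ass:noise} hold with the order $p\in(2,4]$ given to the algorithm. Let $L\ge1$ and $\Delta:=F(0)-F^\star$. In the convex case, let $D\ge\max\{1,\|x^\star\|\}$.

\smallskip\noindent\textbf{(i) Smooth nonconvex.} If the $F_i$ are differentiable, $F$ is $L$-smooth and $T\ge T_0:=C_p(L+\Delta+s)^{4/\delta}$, then
\[
\E\|\nabla F(\hat x)\|^2\le C_p\Big(\frac{(L+\Delta)^2}T+\frac{(L+\Delta)\sigma}{\sqrt{mKT}}\Big).
\]
\noindent\textbf{(ii) Smooth, H\"older or Lipschitz convex.} If each $F_i$ is convex and $(L,\alpha)$-H\"older smooth for some $\alpha\in[0,1]$, and $T\ge T_0:=C_p(L+D+s)^{4/\delta}$, then
\[
\E[F(\hat x)-F^\star]\le C_p\log^4(2D)\min\{\mathcal E_{\rm pool},\mathcal E_{\rm loc}\}.
\]
Both bounds hold for every $T\ge1$ after multiplication by $CT_0^4$, a factor polynomial in the problem constants.
\end{theorem}

The budget need not be known in advance. One can run the method with budgets $1,2,4,\dots$ and report the last completed output, which changes only $C_p$.

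Some threshold is unavoidable. The noise in Proposition~\ref{prop:var} has $L^p$ norm $O(T^\delta)$, for which the right side of (ii) tends to zero, while the error does not. Hence, for fixed $m$ and $K$, any theorem of this form needs $T_0=\Omega(\sigma^{1/\delta})$.

The first term of $\mathcal E_{\rm loc}$ is also necessary. Call an algorithm \emph{zero-respecting} if each query, message and output is supported on coordinates that occur in gradients computed by, or communicated to, the party producing it.

\begin{proposition}\label{prop:comm}
Let $\alpha\in[0,1]$, $L,D>0$ and $T\ge1$. There are two convex $(L,\alpha)$-H\"older smooth clients on $\R^{T+1}$, with exact oracles and $\|x^\star\|=D$, on which every zero-respecting $T$-round algorithm has $F(\hat x)-F^\star\ge\frac1{16}LD^{1+\alpha}(T+1)^{-(1+\alpha)}$, for every $K$.
\end{proposition}

\subsection{Proof sketch}
Each rejection in \textsc{Stage} shows that $HR^2$ is at most a constant times the target error, plus a small fraction of the initial gap. The stage therefore reduces the gap by a factor $8$, up to the target error. Rejected blocks bias the noise, but there are only $O(\log n)$ of them. Their contribution is of order $n^{1/p}\log n$, compared with $\sqrt n$ for the martingale term, so $p>2$ absorbs the logarithm.

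For convex $F$, the right Riemann sums in \textsc{Scan} bound the change in $F$ from above. A scan can thus increase $F$ only through noise, and the threshold $3\theta\widehat V^{1/2}$ makes the expected increases summable over the radii.

\textsc{Descend} returns to $y$ whenever $q$ doubles. Its errors form a geometric series, which avoids the logarithmic sum of AdaGrad. On a convex problem, rare noise can still carry one run far from $y$. The closest of $k_p$ runs is far away with small enough probability to preserve the convex bound in expectation.

\section{Conclusion}
One untuned federated method can combine the log-free nonconvex rate with accelerated convex rates of every H\"older order, and can turn local computation into faster convergence on nonsmooth problems. This is possible with any prescribed number $p>2$ of noise moments and impossible with two.

The result concerns a new algorithm, which is more involved than AdaFed and keeps state at the clients. We have not tested it numerically. The threshold $T_0$ has degree $16$ when $p=4$, whereas our lower bound requires only degree $4$ in $\sigma$. We leave open this gap, partial participation, and whether $\min\{\mathcal E_{\rm pool},\mathcal E_{\rm loc}\}$ is optimal at every noise level.

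\appendix
\section{Preliminary}\label{app:prelim}
\subsection{Auxiliary Lemmas}
We write $\|X\|_{L^r}:=(\E\|X\|^r)^{1/r}$ and use the following classical facts.
\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space, and let $p\in[2,4]$.
\begin{itemize}
\item[(a)] $\|\sum_jX_j\|_{L^p}\le3(\sum_j\|X_j\|_{L^p}^2)^{1/2}$ (Burkholder \cite{burk}, combined with Minkowski's inequality).
\item[(b)] $\E\max_k\|\sum_{j\le k}X_j\|^2\le4\sum_j\E\|X_j\|^2$ (Doob).
\item[(c)] For real $X_j$ and $r\in[1,2]$, $\E|\sum_jX_j|^r\le2\sum_j\E|X_j|^r$ (von Bahr--Esseen \cite{vbe}).
\item[(d)] $\E\max_j\|X_j\|\le n^{1/p}\max_j\|X_j\|_{L^p}$.
\item[(e)] A nonnegative supermartingale started at $1$ ever exceeds $e^\tau$ with probability at most $e^{-\tau}$ (Ville).
\end{itemize}
\end{lemma}
By (a), the error of a pooled gradient has conditional mean zero and conditional $L^p$ norm at most $s$.

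\begin{lemma}\label{lem:holder}
Let $\Phi\ge0$ be convex and $(L,\alpha)$-H\"older smooth. For all $x$, $h$, $r>0$ and $\vartheta\ge1$,
\[
\Phi(x+h)\le2\Phi(x)+2L\|h\|^{1+\alpha},\qquad r\|\nabla\Phi(x)\|\le\Phi(x)/\vartheta+\vartheta Lr^{1+\alpha}.
\]
\end{lemma}
\begin{proof}
We have $0\le\Phi(x\pm h)\le\Phi(x)\pm\ip{\nabla\Phi(x)}h+L\|h\|^{1+\alpha}$. Adding the two inequalities gives the first claim. For the second, use the minus sign with $h$ of length $\vartheta r$ in the direction of $\nabla\Phi(x)$.
\end{proof}
Let $\psi_r$ be the Huber function, equal to $\|x\|^2/2$ for $\|x\|\le r$ and to $r\|x\|-r^2/2$ otherwise. It is nonnegative, convex and $1$-smooth, with $\nabla\psi_r=\Pi_r$.

\subsection{Proofs of Propositions~\ref{prop:var} and~\ref{prop:comm}}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $\epsilon:=\sqrt{2C_0/T}$ and $\pi:=4\epsilon^2\le1/2$. The functions $F_A:=\psi_\epsilon(\cdot-1/\epsilon)$ and $F_B:=\psi_\epsilon$ belong to $\mathcal C$. We have $|F_A'(x)|=\epsilon$ for $x\le1/\epsilon-\epsilon$. By Markov's inequality, the run on $F_A$ with exact gradients returns $\hat x>1/\epsilon-\epsilon$ with probability at least $1/2$. Every such point has $F_B(\hat x)\ge1-3\epsilon^2/2\ge1/2$.

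For $F_B$, answer each query by $F_A'(x)+\chi\,(F_B'(x)-F_A'(x))/\pi$, with a fresh $\chi\sim\mathrm{Bernoulli}(\pi)$. The error $(F_B'-F_A')(\chi/\pi-1)$ has mean zero and variance at most $4\epsilon^2/\pi=1$. Its $L^p$ norm is at most $4\epsilon\pi^{1/p-1}=O(T^\delta)$. With probability $(1-\pi)^{mKT}\ge e^{-16C_0mK}$, all coins vanish. Conditionally on this event, the output has the same law as in the run on $F_A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comm}]
We split a chain between two clients, following Arjevani and Shamir \cite{as}. Let $d=T+1$ and $\lambda=Ld^{-(1-\alpha)/2}/8$, and fix the constant $x^{(0)}:=D/\sqrt d$. Let $F_1$ and $F_2$ be the sums of $\lambda|x^{(j)}-x^{(j-1)}|^{1+\alpha}$ over odd and even $j\in\{1,\dots,d\}$, respectively. Select the derivative $0$ on links that vanish.

The links of each client involve disjoint coordinates, and $|\cdot|^{1+\alpha}$ is $(4,\alpha)$-H\"older smooth. H\"older's inequality bounds the squared difference of subgradients at $x$ and $x'$ by
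\[
32\lambda^2d^{1-\alpha}(2\|x-x'\|^2)^\alpha\le L^2\|x-x'\|^{2\alpha}.
\]
All coordinates of $x^\star$ equal $D/\sqrt d$, and $F^\star=0$. Consecutive links belong to different clients, so each round reveals at most one new coordinate. Thus $\hat x^{(d)}=0$, and Jensen's inequality gives $F(\hat x)\ge\frac\lambda2d\,(Dd^{-3/2})^{1+\alpha}=\frac1{16}LD^{1+\alpha}d^{-(1+\alpha)}$.
\end{proof}

\subsection{Additional notation}
Write $f:=F-F^\star$. In a lemma about a subroutine, expectations are conditional on everything before the call.

For \textsc{Scan}, put $\ell:=\|w'-w\|$, $\phi_k:=\sum_{j\le k}\ip{\nabla F(w+jh)}h$ and $M:=\max_k|\hat\phi_k-\phi_k|$. Doob's inequality gives
\begin{equation}\label{eq:M}
\|M\|_{L^2}\le2s\ell/\sqrt n.
\end{equation}

In \textsc{Stage}, each block starts with $P\bS=0$, $\|\bS\|\le R$ and $\|v\|\le R$. So $\ba\in\mathcal Z$, and every point of $\mathcal Z$ has norm at most $2R$. If $\|x^0\|\le2R$, then all points $\bx,\bw,\bz$ and the output have norm at most $2R$, whatever the objective. Hence the scans at level $j$ have $\ell\le2^{j+2}$, and $\|y\|\le2^{J+1}\le2n^{1/8}$.

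For \textsc{Descend}, put $\tF:=F+n^{-1/2}\psi_1(\cdot-y)$ and $\xi_t:=g_t-\nabla\tF(x_t)$. Let $\mathcal A$ and $\mathcal R$ be the sets of accepted and reset rounds. An \emph{epoch} consists of the rounds that use one value of $q$. The accepted rounds of an epoch satisfy $\sum\|g_t\|^2\le q^2$, so $\|x_t-y\|\le\sqrt n$. Every epoch has $q\le n^2$, so $|\mathcal R|\le N_0:=1+2\log_2n\le n/2$. A run that does not stop therefore has $|\mathcal A|\ge n/2$. If $h_t$ is bounded and determined before round $t$, then
\begin{equation}\label{eq:swap}
-\E\sum_{t\in\mathcal A}\ip{h_t}{\xi_t}=\E\sum_{t\in\mathcal R}\ip{h_t}{\xi_t}.
\end{equation}

Since $N_0\le C_pn^{\delta/4}$, either threshold in Theorem~\ref{thm:main}, with $C_p$ large enough, ensures
\begin{equation}\label{eq:burn}
n\ge32,\qquad 5N_0s\le n^{\delta/2}.
\end{equation}
For $T<T_0$ we use $\|\hat x\|\le3\sqrt{T_0}$. In case (i), this gives $\|\nabla F(\hat x)\|^2\le(\sqrt{2L\Delta}+3L\sqrt{T_0})^2\le CT_0^2$. In case (ii), Lemma~\ref{lem:holder} gives $f(\hat x)\le2L(D+3\sqrt{T_0})^2\le CT_0^2$. All the rates are at least $T^{-2}$, so the last sentence of the theorem follows from (i) and (ii).

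\section{Smooth nonconvex objectives}\label{app:nc}
In this section $F$ is $L$-smooth, \eqref{eq:burn} holds, and $\Lambda:=f(y)+2L$.

\begin{lemma}\label{lem:nc}
Let $u$ be the output of $\textsc{Descend}(y,\rho,n)$, and let $\bar q$ be the final value of $q$. Then
\[
\E\big[\|\nabla F(u)\|^2\ind\{\text{no stop}\}\big]\le C\Big(\frac{\Lambda^2}n+\frac{\Lambda s}{\sqrt n}\Big),\qquad \E\bar q\le C(\Lambda+s\sqrt n).
\]
\end{lemma}
\begin{proof}
The function $\tF$ is $2L$-smooth and at least $F^\star$, so $\|\nabla\tF\|^2\le4L(\tF-F^\star)$. Write $d_t:=\nabla\tF(x_t)$. Consider an epoch whose accepted steps lead from $y$ to $x$. Summing the descent inequality over these steps gives
\[
\sum\ip{d_t}{g_t}+q(\tF(x)-F^\star)\le qf(y)+\frac Lq\sum\|g_t\|^2\le q\Lambda.
\]
If the epoch ends with a reset in round $t$, then $x=x_t$. Let $q_t$ be the value of $q$ used in round $t$. The values of $q$ over all epochs sum to at most $2\bar q$, so
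\begin{equation}\label{eq:G}
\mathcal G:=\sum_{t\in\mathcal A}\|d_t\|^2+\sum_{t\in\mathcal R}\frac{q_t}{4L}\|d_t\|^2\le2\Lambda\bar q-\sum_{t\in\mathcal A}\ip{d_t}{\xi_t}.
\end{equation}
The variable $\mathcal G$ is bounded, and $\sum_t\|d_t\|^2\le4L\mathcal G$. By \eqref{eq:swap} and Cauchy--Schwarz,
\[
-\E\sum_{t\in\mathcal A}\ip{d_t}{\xi_t}\le\Big(N_0\,\E\sum_t\ip{d_t}{\xi_t}^2\Big)^{1/2}\le2s\sqrt{LN_0\,\E\mathcal G}.
\]
If $\bar q>8L$, the last reset closed an epoch with $q=\bar q/2>4L$. The reset condition then gives $\bar q^2/4\le2\mathcal G+2\sum_t\|\xi_t\|^2$. Consequently,
\[
\E\bar q\le8L+3\sqrt{\E\mathcal G}+3s\sqrt n.
\]
Insert both estimates into \eqref{eq:G} and solve for $\E\mathcal G$. Since $N_0s\le\sqrt n$,
\[
\E\mathcal G\le C(\Lambda^2+\Lambda s\sqrt n+LN_0s^2)\le C(\Lambda^2+\Lambda s\sqrt n).
\]
This yields the bound on $\E\bar q$. The first claim follows from $\|\nabla F(x_t)\|^2\le2\|d_t\|^2+2/n$ and $|\mathcal A|\ge n/2$.
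\end{proof}

\subsection{Main Result and Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We first control the incumbent. By smoothness, a scan satisfies $F(w+kh)-F(w)\le\phi_k+L\ell^2/n$. Since $\hat\phi_{\hat k}\le0$, it follows that $F(w^+)\le F(w)+M+L\ell^2/n$. As $n_j\ge n/(2j^2)$, the scans of the first phase have
\[
\sum\ell/\sqrt{n_j}\le CJ2^J/\sqrt n\le Cn^{-1/4}.
\]
With \eqref{eq:M} and $s\le n^{1/8}$, this gives
\begin{equation}\label{eq:Lambda}
\E\Lambda^2\le C(L+\Delta)^2.
\end{equation}
Also, $f(y)\le2\Delta+L\|y\|^2\le2\Delta+4Ln^{1/4}$. So $\Lambda\le n$ surely when $T\ge T_0$.

Next we treat runs that stop. Let $\gamma:=\|\nabla F(y)\|\le\sqrt{2Lf(y)}\le\Lambda$ and $\epsilon:=\|\hat g-\nabla F(y)\|$. Then $\ip{\nabla F(y)}\nu\ge\gamma-2\epsilon$. In the scan that defines $\rho$, every $\tau=k/n$ with $0\le k\le n$ satisfies
\[
\rho\ge-\phi_k-M\ge\tau(\gamma-2\epsilon)-L\tau^2-M.
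\]
Choosing $k=\lfloor n\gamma/(2\Lambda)\rfloor$ gives $\gamma^2\le4\Lambda(\rho+\Lambda/n+2\epsilon+M)$. This remains true with $\min\{\rho,n\}$ in place of $\rho$, because $\gamma^2\le\Lambda n$. A run that stops has $\min\{\rho,n\}<\bar q/n$ and returns $y$. Hence
\[
\|\nabla F(u)\|^2\ind\{\text{stop}\}\le4\Lambda\big(\bar q/n+\Lambda/n+2\epsilon+M\big).
\]
Given the first phase, $\epsilon$ and $M$ have mean at most $2s/\sqrt n$. By Lemma~\ref{lem:nc}, each $\|\nabla F(u_i)\|^2$ then has conditional mean at most $C(\Lambda^2/n+\Lambda s/\sqrt n)$. We conclude with $\|\nabla F(\hat x)\|^2\le\sum_i\|\nabla F(u_i)\|^2$, \eqref{eq:Lambda} and $T\le C_pn$.
\end{proof}

\section{Convex objectives}\label{app:cvx}
In this section each $F_i$, and hence $F$, is convex and $(L,\alpha)$-H\"older smooth with $L\ge1$.

\subsection{The sliding routine}
\begin{lemma}\label{lem:stage}
Let $R\ge\max\{1,\|x^\star\|\}$ and $\|x^0\|\le2R$, and let $n\ge18LR^2$ be a power of two. Put $N=nK$ and $\varepsilon_n:=LR^{1+\alpha}(n^{-(1+\alpha)}+N^{-(1+3\alpha)/2})$. The output $x^+$ of $\textsc{Stage}(x^0,R,n)$ satisfies
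\[
\E f(x^+)\le\tfrac18f(x^0)+C_p\big(\varepsilon_n+R\sigma/\sqrt N\big).
\]
\end{lemma}
\begin{proof}
Choose $y_i^\star\in\partial F_i(x^\star)$ with $P\by^\star=0$, and define
\[
\Phi(\bx):=\frac1m\sum_i\big[F_i(x_i)-F_i(x^\star)-\ip{y_i^\star}{x_i-x^\star}\big]\ge0.
\]
This function is convex and equals $f$ on $\R^d$. By Jensen's inequality, it is $(L,\alpha)$-H\"older smooth on the product space. With $\be:=\by^\star-\bc$, a query $\bg$ at $\bw$ with error $\bxi$ satisfies
\[
\bg-\bc=\nabla\Phi(\bw)+\be+\bxi.
\]
If $\bar\bxi$ is the error of $\bar\bg$, then $\be=-(I-P)(\nabla\Phi(x^0)+\bar\bxi)$. In particular, $P\be=0$.

A step $k$ takes $(A_{k-1},\bx_{k-1},\bz_{k-1})$ to $(A_k,\bx_k,\bz_k)$. Denote its two errors by $\bxi_k,\bxi_k'$, and put
\[
r_k:=\|\bz_k-\bz_{k-1}\|,\qquad \beta_k:=\tfrac1N\ip{\bg_k'-\bg_k}{\bz_k-\bz_{k-1}}.
\]

\emph{Step 1: noise.} For the $j$th attempted block, define the following sums over its steps:
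\[
X_j:=-\frac1N\sum_k\big(\ip{\bxi_k}{\bz_{k-1}-x^\star}+\ip{\bxi_k'}{\bz_k-\bz_{k-1}}\big),\qquad Y_j:=\frac1N\sum_k\ip{\bxi_k}{\ba-\bz_{k-1}}.
\]
Set both to zero for those $j\le3n$ that are not attempted. Let $V^2$ be the sum of $\|\bxi_k\|^2+\|\bxi_k'\|^2$ over all attempted steps, and put
\[
W:=\max_j\Big|\sum_{i\le j}X_i\Big|+(1+3\log_2n)\max_j|X_j|+\max_j|Y_j|+\frac{RV}N+\frac{R\|\bar\bxi\|}n.
\]
Each $X_j$ and $Y_j$ is a sum of at most $2K$ martingale differences of $L^p$ norm at most $4R\sigma/N$. Moreover, $\E V^2\le6N\sigma^2$ and $\E\|\bar\bxi\|\le\sigma/\sqrt K$. Lemma~\ref{lem:mart}(a), (b) and (d) give
\begin{equation}\label{eq:W}
\E W\le C\frac{R\sigma\sqrt K}N\big(\sqrt n+n^{1/p}\log(2n)\big)\le C_p\frac{R\sigma}{\sqrt N}.
\end{equation}
At any time, the sum of $X_j$ over accepted blocks is at most $W$. Indeed, it is the sum over all attempts so far, minus at most $1+3\log_2n$ terms.

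The rest of the proof is pathwise. Let $\vartheta\ge1$ be an absolute constant chosen below; the constants $C$ in Steps 2--4 do not depend on it. Put
\[
U:=f(x^0)/\vartheta+\vartheta(\varepsilon_n+W).
\]
Lemma~\ref{lem:holder} with $r=R/n$ gives $R\|\be\|/n\le U$.

\emph{Step 2: accepted blocks.} By convexity, $\Phi(\bx_k)\le\Phi(\bw_k)+\ip{\nabla\Phi(\bx_k)}{\bx_k-\bw_k}$. Combine this with the subgradient inequalities at $\bw_k$ towards $\bx_{k-1}$ and $x^\star$, weighted by $A_{k-1}$ and $1/N$:
\begin{equation}\label{eq:one}
A_k\Phi(\bx_k)-A_{k-1}\Phi(\bx_{k-1})\le\tfrac1N\ip{\nabla\Phi(\bw_k)}{\bz_{k-1}-x^\star}+\tfrac1N\ip{\nabla\Phi(\bx_k)}{\bz_k-\bz_{k-1}}.
\end{equation}
Let a superscript $+$ denote values at the end of block $j$. The right side of \eqref{eq:one}, summed over this block, equals
\begin{equation}\label{eq:block}
\sum_k\big(\tfrac1N\ip{\bg_k-\bc}{\bz_k-x^\star}+\beta_k\big)-\tfrac1n\ip\be{\bS^+-\bS}+X_j.
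\end{equation}
Optimality of $\bz_k$ gives, for every $\bu\in\mathcal Z$,
\begin{equation}\label{eq:opt}
\tfrac1N\ip{\bg_k-\bc}{\bz_k-\bu}+\tfrac{9H}K\ip{\bz_k-\ba}{\bz_k-\bu}\le\tfrac H2\big(\|\bz_{k-1}-\bu\|^2-\|\bz_k-\bu\|^2-r_k^2\big).
\end{equation}
We take $\bu=x^\star\in\mathcal Z$. Jensen's inequality, the identity $\bS^+=(I-P)(\tilde\bz-\ba)$ and nonexpansiveness of $\Pi_R$ yield
\begin{align*}
\frac1K\sum_k\ip{\bz_k-\ba}{\bz_k-x^\star}&\ge\ip{\tilde\bz-\ba}{\tilde\bz-x^\star}=\ip{P\tilde\bz-v}{P\tilde\bz-x^\star}+\ip{\bS^+}{\bS^+-\bS}\\
&\ge\tfrac12\big(\|v^+-x^\star\|^2-\|v-x^\star\|^2+\|\bS^+\|^2-\|\bS\|^2\big).
\end{align*}
Let $Q:=\frac12\|\bz-x^\star\|^2+\frac92(\|v-x^\star\|^2+\|\bS\|^2)$. The sum in \eqref{eq:block} is thus at most $H(Q-Q^+)+\Gamma^+-\Gamma$.

The initial state and all accepted states have $0\le Q\le27R^2$, $\|\bS\|\le R$ and $\Gamma\le HR^2$. Since $H$ never decreases, summation by parts over the accepted blocks shows that each such state satisfies
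\begin{equation}\label{eq:inv}
A\Phi(\bx)\le\tfrac1{32}f(x^0)+28HR^2+2U.
\end{equation}
Here $H$ may be the current value or any later one.

\emph{Step 3: a rejection implies $HR^2\le CU$.} Suppose first that $\Gamma^+>HR^2$. When $H$ took its present value, we had $\Gamma\le HR^2/2$. Consider the steps accepted since then, together with the present block. There are at most $N$ of them, and they satisfy $\sum(\beta_k-Hr_k^2/2)>HR^2/2$. Since $\|\bx_k-\bw_k\|\le32r_k/N$,
\[
\beta_k\le32L(r_k/N)^{1+\alpha}+\|\bxi_k'-\bxi_k\|\,r_k/N.
\]
With $\varrho^2:=\sum r_k^2$, H\"older's inequality gives
\[
\tfrac H2(R^2+\varrho^2)\le32LN^{-(1+3\alpha)/2}\varrho^{1+\alpha}+2V\varrho/N.
\]
As $R^2\varrho^c\le R^c(R^2+\varrho^2)$ for $c\in[1,2]$, we obtain $HR^2\le64\varepsilon_n+4W\le64U$.

Suppose instead that $\|\bS^+\|>R$, so that $\|\tilde\bz-\ba\|>R$. Sum \eqref{eq:opt} over the block with $\bu=\ba$. All distances are at most $4R$, so Jensen's inequality gives
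\[
9HR^2\le8HR^2+\sum_k\big(\tfrac1N\ip{\bg_k-\bc}{\ba-\bz_k}-\tfrac H2r_k^2\big).
\]
Using $\frac1N\ip{\bxi_k}{\bz_{k-1}-\bz_k}-\frac H2r_k^2\le\|\bxi_k\|^2/(2HN^2)$, we get
\[
HR^2\le\frac{4R}n\Big(\max_k\|\nabla\Phi(\bw_k)\|+\|\be\|\Big)+Y_j+\frac{(RV/N)^2}{2HR^2}.
\]
We may assume $HR^2\ge W$, and then the last two terms total at most $2W$. Let $\bx$ be the saved point. Each $\bw_k$ lies within $128R/n$ of $\bx$, because $A\ge1/32$. Lemma~\ref{lem:holder} and \eqref{eq:inv} give
\[
\frac Rn\|\nabla\Phi(\bw_k)\|\le\frac{\Phi(\bx)}\vartheta+(\vartheta+128)\varepsilon_n\le CU+\frac{896HR^2}\vartheta.
\]
Thus $HR^2\le CU+3584HR^2/\vartheta$, and the claim follows for $\vartheta\ge7168$.

\emph{Step 4: the output.} Initially $HR^2=n^{-2}\le U$, so Step~3 shows that $HR^2\le CU$ throughout. If the stage returns $x^0$ early, Lemma~\ref{lem:holder} gives $f(x^+)\le18LR^2\le n<HR^2\le CU$. Otherwise, the final state has $A\ge1$ and $(I-P)\bx=\bS/(nA)$. Lemma~\ref{lem:holder} and \eqref{eq:inv} then give
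\[
f(P\bx)\le2\Phi(\bx)+2L(R/n)^{1+\alpha}\le\tfrac1{16}f(x^0)+CU.
\]
Choose $\vartheta=\max\{7168,16C\}$, take expectations and apply \eqref{eq:W}.
\end{proof}

\begin{lemma}\label{lem:slide}
Let $R\ge\max\{1,\|x^\star\|\}$, and let $n\ge(36LR^2)^3$ be a power of two. The output $w$ of $\textsc{Slide}(R,n)$ satisfies $\E f(w)\le C_p(\varepsilon_n+R\sigma/\sqrt{nK})$ in local mode. In pooled mode, it satisfies $\E f(w)\le C_p(LR^{1+\alpha}n^{-(1+3\alpha)/2}+Rs/\sqrt n)$.
\end{lemma}
\begin{proof}
Let $n_0\le36LR^2$ be the first power of two that is at least $18LR^2$. The gap before that stage is at most $18LR^{1+\alpha}$. Iterating Lemma~\ref{lem:stage} multiplies it by at most $(n_0/n)^3\le n^{-2}$. The additive error of the stage of length $2^{-i}n$ is at most $4^i$ times that of the last stage, and it is multiplied by $8^{-i}$. Summing over $i$ proves the first bound. The second is the case $m=K=1$ with noise level $s$.
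\end{proof}

\subsection{Scanning and descent}
\begin{lemma}\label{lem:scan}
For $\theta\ge1$, the outputs of $\textsc{Scan}(w,w',n,\theta)$ satisfy $\rho\le f(w)+M$ and
\begin{align}
\E f(w^+)&\le4f(w')+6L(\ell/n)^{1+\alpha}+17\theta s\ell/\sqrt n,\label{eq:progress}\\
\E f(w^+)&\le f(w)+16\big(e^{-\theta}+\theta n^{-\delta}\big)s\ell/\sqrt n.\label{eq:safe}
\end{align}
\end{lemma}
\begin{proof}
Write $f_j:=f(w+jh)$. Convexity gives
\[
f_j-f_{j-1}\le\ip{\nabla F(w+jh)}h\le f_{j+1}-f_j.
\]
The left inequality yields $f_k-f_0\le\phi_k$, so $\rho\le-\phi_{\hat k}+M\le f_0+M$.

Let $w^+=w+kh$. In both branches of the test, $\hat\phi_k\le\hat\phi_n+3\theta\widehat V^{1/2}$. The right inequality therefore gives
\[
f_{k+1}\le f_{n+1}+\phi_k-\phi_n\le f_{n+1}+2M+3\theta\widehat V^{1/2}.
\]
Two applications of Lemma~\ref{lem:holder} yield $f_k\le4f_n+6L\|h\|^{1+\alpha}+4M+6\theta\widehat V^{1/2}$. Now \eqref{eq:progress} follows from \eqref{eq:M} and $\E\widehat V\le2s^2\ell^2/n$.

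For \eqref{eq:safe}, let $X_j:=\ip{\nabla F(w+jh)-g_j}h$, and define $X_j'$ from $g_j'$ in the same way. If the scan moves, then $f(w^+)-f(w)\le\phi_{\hat k}=\sum_{j\le\hat k}X_j-\rho$. In all cases, therefore,
\begin{equation}\label{eq:inc}
f(w^+)-f(w)\le\Big[\max_k\sum_{j\le k}X_j-3\theta\widehat V^{1/2}\Big]_+.
\end{equation}
Put $b:=s\ell/n$ and $\lambda:=bn^{1/p}$; we may assume $b>0$. Let $\E_j$ condition on everything before the two queries at $w+jh$, and set $V_k:=\sum_{j\le k}\E_j(X_j-X_j')^2$. Since $\E_j[X_jX_j']=0$, we have $\E_jX_j^2\le V_j-V_{j-1}$ and $V_n\le2nb^2$. The difference $\widehat V-V_n$ is a sum of $n$ martingale differences of $L^{p/2}$ norm at most $8b^2$. By Lemma~\ref{lem:mart}(c),
\[
\E|\widehat V-V_n|^{1/2}\le(2n)^{1/p}\sqrt8\,b\le4\lambda.
\]

Let $X_j^\circ$ be $X_j\ind\{|X_j|\le\lambda\}$ minus its $\E_j$-mean. Then $|X_j^\circ|\le2\lambda$ and $\E\sum_j|X_j-X_j^\circ|\le2nb^p\lambda^{1-p}=2\lambda$. For $\mu\ge2\lambda$, the process $\exp(\sum_{j\le k}X_j^\circ/\mu-V_k/\mu^2)$ is a supermartingale, because $e^t\le1+t+t^2$ for $t\le1$. Integrating the tail bound in Lemma~\ref{lem:mart}(e) gives
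\[
\E\,\Xi_\mu\le\mu e^{-\theta},\qquad \Xi_\mu:=\Big[\max_k\sum_{j\le k}X_j^\circ-V_n/\mu-\theta\mu\Big]_+.
\]
Let $\mu$ range over the numbers $2^i\lambda\le3b\sqrt n$ with $i\ge1$. Their sum is at most $6b\sqrt n$. One of them satisfies $\sqrt{V_n}\le\mu\le2\max\{\sqrt{V_n},\lambda\}$, and for it $V_n/\mu+\theta\mu\le3\theta\sqrt{V_n}+2\theta\lambda$. So the right side of \eqref{eq:inc} is at most
\[
\sum_j|X_j-X_j^\circ|+\sum_\mu\Xi_\mu+2\theta\lambda+3\theta|\widehat V-V_n|^{1/2}.
\]
This has mean at most $6b\sqrt n\,e^{-\theta}+16\theta\lambda$, which proves \eqref{eq:safe}.
\end{proof}

\begin{lemma}\label{lem:keep}
Under \eqref{eq:burn}, and conditionally on everything before the calls to \textsc{Descend},
\[
\E f(\hat x)\le C_p\big(f(y)+\rho+s/\sqrt n\big).
\]
\end{lemma}
\begin{proof}
Let $\beta:=N_0sn^{1/p-1}\le C_ps/\sqrt n$ and $B:=f(y)+\rho+\beta$. Set $r:=B/\beta$ if $s>0$, and $r:=\sqrt n$ otherwise. Then $r\ge1$ and $r\beta\le B$. Define
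\[
\Psi(x):=\min\Big\{1,\frac r{\|x-y\|}\Big\}f(x)+\frac r{\sqrt n}\ind\{\|x-y\|>r\}\ge0,
\]
with $\Psi(y)=f(y)$. Convexity and the definition of $\tF$ give
\[
\Psi(x)\le f(y)+\ip{\nabla\tF(x)}{\Pi_r(x-y)}.
\]

Consider one run, conditionally on the earlier runs, and put $h_t:=\Pi_r(x_t-y)$. For accepted $t$, smoothness of $\psi_r$ gives
\[
\ip{g_t}{h_t}\le q\big(\psi_r(x_t-y)-\psi_r(x_{t+1}-y)\big)+\|g_t\|^2/(2q).
\]
Over one epoch, the right sides sum to at most $q/2$. Every epoch has $q\le n\rho$, so $\sum_{t\in\mathcal A}\ip{g_t}{h_t}\le n\rho$. By \eqref{eq:swap} and Lemma~\ref{lem:mart}(d),
\[
-\E\sum_{t\in\mathcal A}\ip{\xi_t}{h_t}\le rN_0sn^{1/p}=nr\beta.
\]
Thus $\E\sum_{t\in\mathcal A}\Psi(x_t)\le2nB$. The output $u$ is either $y$ or uniform over at least $n/2$ accepted points, so $\E\Psi(u)\le5B$. Since $\|u-y\|\le\sqrt n$, this implies
\begin{equation}\label{eq:far}
\E f(u)\le5B\sqrt n,\qquad \Prob(\|u-y\|>r)\le5\beta\sqrt n=5N_0sn^{-\delta}\le n^{-\delta/2}.
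\end{equation}
For $s=0$, the probability is zero by the choice of $r$.

If any $u_i$ lies within distance $r$ of $y$, then so does $\hat x$. Hence
\[
f(\hat x)\le\sum_i\Psi(u_i)+\sum_if(u_i)\prod_{j\ne i}\ind\{\|u_j-y\|>r\}.
\]
The bounds \eqref{eq:far} hold conditionally on earlier runs, so we may apply them successively from the last run to the first. Since $(k_p-1)\delta\ge1$, we obtain $\E f(\hat x)\le5k_pB(1+\sqrt n\,n^{-(k_p-1)\delta/2})\le10k_pB$.
\end{proof}

\subsection{Main Result and Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $j^\star:=\max\{1,\lceil\log_2D\rceil\}$ and $R:=2^{j^\star}\in[D,2D]$. Since $4/\delta\ge16$ and $n_j\ge n/(2j^2)$, the condition $T\ge T_0$ ensures that $j^\star\le J$ and $n_{j^\star}\ge(36LR^2)^3$.

Fix either mode, and let $\mathcal E$ be the corresponding quantity in \eqref{eq:rates}. Both $LD^{1+\alpha}T^{-(1+\alpha)}$ and $sD/\sqrt T$ are at most $3\mathcal E$. Apply Lemma~\ref{lem:slide} and \eqref{eq:progress} with $\ell\le4R$ and $\theta=j^\star$. Just after the scan for this mode at level $j^\star$, the incumbent satisfies
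\[
\E f(y)\le C_p(j^\star)^4\mathcal E.
\]
By \eqref{eq:safe}, all later scans of the first phase together increase $\E f(y)$ by at most
\[
\frac{Cs}{\sqrt n}\sum_{j\le J}2^j\big(je^{-j}+j^3n^{-\delta}\big)\le\frac{Cs}{\sqrt n}\big(1+J^3n^{-\delta/2}\big)\le\frac{C_ps}{\sqrt n}.
\]
For the final incumbent, Lemma~\ref{lem:scan} and \eqref{eq:M} give $\E\rho\le\E f(y)+2s/\sqrt n$. Lemma~\ref{lem:keep} now yields $\E f(\hat x)\le C_p(j^\star)^4\mathcal E$. This holds for both modes, and $j^\star\le\log_2(2D)$, which proves the claim.
\end{proof}

\end{document}
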